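# The price of binary joins in perturbed affine arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturbed affine forms have no least upper bounds in general, so an analyzer that merges branches two at a time may end with a larger perturbation than the branches require. We determine by what factor. For one variable and $n$ noise symbols, the worst-case loss of *every* join, over all merge trees, is at least $n+1$. The operator $\nabla$ of Goubault and Putot attains this bound. For two variables with a zonotopic perturbation, and precision measured on all their linear combinations, *no* join has bounded loss, even on constants: the best worst-case loss on trees of depth $D$ is $\Theta(D)$.

**Keywords:** abstract interpretation, affine arithmetic, zonotopes, join operators

## 1. Introduction

A static analyzer usually merges the states that reach a control point two at a time. When least upper bounds exist, the grouping does not matter. Otherwise each merge is a choice, and all later merges must cover what was chosen.

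Goubault and Putot met this difficulty in their domain of perturbed affine forms [11]. They observed that two successive minimal upper bounds need not give a minimal upper bound of three forms. They therefore adopted a coarser, associative operator $\nabla$. Later work made the perturbation relational and refined the join [6, 10, 12]. Its guarantees concern minimality for two operands, the ranges of individual variables, or the preservation of affine equalities.

We ask how much precision is *necessarily* lost when many operands are merged pairwise, and whether a better join would avoid that loss. To our knowledge, this question has not been considered.

**Contributions.** The *loss* of a merge is the ratio of the perturbation it produces to the smallest perturbation covering all its operands. With several variables, we take the worst ratio over their linear combinations. The table gives the best possible worst-case loss.

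| Merge trees | One variable, $n$ noise symbols | Two variables, any $n\ge0$ |
|---|---|---|
| all | exactly $n+1$ | infinite |
| at most $N$ distinct operands | $\Theta(\min(n+1,\log N))$ | $\Theta(\log N)$ |
| depth at most $D$ | $\Theta(\sqrt D)$, if $n+1\ge2D$ | $\Theta(D)$ |

The lower bounds assume only that each result dominates the two results it merges. They allow a join to inspect all the original operands below it.

The value $n+1$ is attained by $\nabla$, which is thus optimal in the worst case among all joins, associative or not. The bound $O(D)$ is also attained by an ordinary binary operator. The logarithmic and square-root upper bounds use access to the original operands.

Goubault and Putot ask what other norms would bring to their domain. For this measure of precision they bring nothing: the optimum over all trees is $n+1$ for every norm.

**Contents.** Section 2 states the problem. Section 3 proves the optimality of $\nabla$, and Section 4 treats trees of limited size. Section 5 deals with relational joins. Earlier work and open questions are discussed in Section 6.

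## 2. Problematic

### 2.1 Perturbed affine forms and sets

Fix $n\ge0$ and put $d=n+1$. A *perturbed affine form* [11] is
$$x=\alpha_0^x+\sum_{i=1}^n\alpha_i^x\varepsilon_i+\beta^x\varepsilon_U,\qquad \alpha^x\in\mathbb R^d,\quad\beta^x\ge0,$$
where the symbols range over $[-1,1]$. We also write $x=(\alpha^x,\beta^x)$. With $\|\alpha\|_L=\sum_{i\ge1}|\alpha_i|$, the concretization $\gamma(x)$ is the interval of center $\alpha_0^x$ and radius $\|\alpha^x\|_L+\beta^x$. The order is
$$x\le y\iff\|\alpha^x-\alpha^y\|\le\beta^y-\beta^x. \tag{1}$$
The norm is $\ell_1$ unless stated otherwise. Thus (1) is inclusion of balls in the space of coefficients.

For a finite nonempty set $K$ of forms, the smallest perturbation of an upper bound is
$$\beta^*(K)=\min_{w\in\mathbb R^d}\ \max_{x\in K}\ \big(\|\alpha^x-w\|+\beta^x\big).$$
It is nondecreasing in $K$. Any two of the centers $\alpha^x$ are within $2\beta^*(K)$ of each other.

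A *perturbed affine set* [12] on $p$ variables is a pair $X=(C,P)$ of real matrices with $p$ columns. The matrix $C$ has $d$ rows, and $P$ has any finite number of rows. The linear combination $t\in\mathbb R^p$ of the variables is described by the form
$$X[t]=(Ct,\|Pt\|_1).$$
The preorder is $X\le Y$ if $X[t]\le Y[t]$ for all $t$. For $p=2$, every polyhedral seminorm can be written $t\mapsto\|Pt\|_1$, because every center-symmetric polygon is a zonotope.

### 2.2 Merge trees and their loss

A *merge tree* is either a leaf labelled by an abstract value, or a pair $\langle T_1,T_2\rangle$ of merge trees. Labels may repeat, as they do when a state reaches a control point along several paths. We write $K(T)$ for the set of labels. A leaf has depth $0$.

**Definition 1.** A *strategy* is a map $J$ from merge trees to abstract values such that $x\le J(x)$ for every leaf $x$, and
$$J(T_1),\,J(T_2)\le J(\langle T_1,T_2\rangle).$$
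A *join* is any binary operator returning an upper bound of its arguments. Evaluating it along trees gives a strategy.

**Definition 2.** For forms, the *loss* of $J$ on $T$ is the least $\lambda\ge0$ such that
$$\beta^{J(T)}\le\lambda\,\beta^*(K(T)).$$
For affine sets, we require $\beta^{J(T)[t]}\le\lambda\,\beta^*(K(T)[t])$ for all $t$, where $K[t]=\{X[t]:X\in K\}$. The loss is infinite if there is no such $\lambda$.

The loss on a class of trees is the supremum over the class. The *price* of the class is the infimum of this quantity over all strategies.

The loss is visible in the intervals an analyzer reports. Suppose the branches assign the forms of $K$ to a variable, and the program then subtracts the affine function of the inputs given by an optimal $w$. The true result is at most $\beta^*(K)$ in absolute value. The computed interval has radius at least $\beta^{J(T)}$.

**Example 3.** Consider the join that keeps its left center:
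$$x\triangleright y=\big(\alpha^x,\ \max(\beta^x,\ \beta^y+\|\alpha^x-\alpha^y\|)\big).$$
On trees $\langle\cdots\langle\langle x_1,x_2\rangle,x_3\rangle\cdots\rangle$ its loss is at most $2$, since
$$\beta^{x_j}+\|\alpha^{x_j}-\alpha^{x_1}\|\le\beta^{x_j}+\|\alpha^{x_j}-w\|+\|w-\alpha^{x_1}\|\le2\beta^*.$$
On a general tree, every intermediate center is the center of a leaf. Each level therefore adds at most $2\beta^*$, and the loss at depth $D$ is at most $2D+1$.

Applied for each $t$, the same formula defines a join on two-variable affine sets, with the same bounds.

So adding operands one by one is cheap. The difficulty comes from merging values that are both results of earlier merges.

## 3. The optimal join for one variable

We first compute the loss of $\nabla$. We then extract from an arbitrary strategy a monotone way of enclosing finite sets in balls, and show that monotonicity alone costs a factor $d$.

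### 3.1 The loss of $\nabla$

**Definition & Lemma 4.** Following [11], define $z=x\nabla y$ as follows:

- for $i\ge1$, $\alpha_i^z$ is the point nearest to $0$ between $\alpha_i^x$ and $\alpha_i^y$;
- $\alpha_0^z$ and $\beta^z$ are such that $\gamma(z)$ is the interval hull of $\gamma(x)\cup\gamma(y)$.

*Then $\nabla$ is a join, and its loss on every tree is at most $n+1$.*

*Proof.* Let $z$ be its value on a tree with label set $K$. By induction, $\gamma(z)$ is the hull of the $\gamma(x)$, $x\in K$, and for $i\ge1$, $\alpha_i^z$ is the point nearest to $0$ in the hull of the $\alpha_i^x$. In particular $\alpha_i^z$ lies between $0$ and each $\alpha_i^x$. Hence
$$\|\alpha^x\|_L-\|\alpha^z\|_L=\|\alpha^x-\alpha^z\|_L.$$
Writing out the two endpoints of $\gamma(z)$ gives
$$\beta^z\pm\alpha_0^z=\max_{x\in K}\big(\beta^x+\|\alpha^x-\alpha^z\|_L\pm\alpha_0^x\big). \tag{2}$$
This implies $x\le z$ for all $x\in K$.

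Let $w$ attain $\beta^*=\beta^*(K)$. By the triangle inequality, the right-hand side of (2) is at most $\beta^*+\|w-\alpha^z\|_L\pm w_0$. Averaging the two signs,
$$\beta^z\le\beta^*+\|w-\alpha^z\|_L.$$
For $i\ge1$, every $\alpha_i^x$ is within $\beta^*$ of $w_i$, and so is $\alpha_i^z$. Thus $\|w-\alpha^z\|_L\le n\beta^*$. $\Box$

**Example 5.** Let $n\ge1$ and $w=\varepsilon_1+\dots+\varepsilon_n$. The forms
$$w+\varepsilon_1,\quad w-\varepsilon_1,\quad w-\varepsilon_2,\quad\dots,\quad w-\varepsilon_n$$
have the upper bound $w+\varepsilon_U$, whereas $\nabla$ returns $(n+1)\varepsilon_U$.

Other joins do better on this example. We now show that each of them does essentially as badly somewhere else.

### 3.2 Monotone enclosures

In this subsection $E$ is $\mathbb R^d$ with an *arbitrary* norm, which is also used in (1). We write $\operatorname{rad}K$ for the smallest radius of a ball containing $K$, and $H_N=\sum_{k=1}^N1/k$.

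**Definition 6.** A *monotone $(N,\lambda)$-enclosure* assigns to each nonempty $K\subseteq E$ with at most $N$ points a ball containing $K$, of center $c(K)$ and radius $r(K)\le\lambda\operatorname{rad}K$, such that
$$K\subseteq K'\ \Longrightarrow\ \|c(K')-c(K)\|\le r(K')-r(K).$$

**Lemma 7.** *If a strategy has loss at most $\lambda<\infty$ on trees with at most $N$ distinct labels, then a monotone $(N,\lambda)$-enclosure exists.*

*Proof.* Let $T_{\{y\}}$ be the leaf $(y,0)$. For $|K|\ge2$, let $T_K$ merge the trees $T_{K\setminus\{y\}}$, $y\in K$, in some chosen order. The labels of $T_K$ are the points of $K$, and $T_K$ is a subtree of $T_{K'}$ whenever $K\subseteq K'$. Take $(c(K),r(K))=J(T_K)$. $\Box$

The center of an enclosure must, on average, follow its points when they are all translated. So each of $k$ random points carries a $1/k$ share of this dependence, in each of $d$ directions. Monotonicity charges that share to the radius. We make this precise with the integration by parts behind the van Trees inequality [8], used as in the score attacks of differential privacy [3].

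**Proposition 8.** *For $N\ge2$, every monotone $(N,\lambda)$-enclosure satisfies*
$$\lambda\ \ge\ \frac{d\,(H_N-1)}{\big(\sqrt d+\sqrt{\ln N}\big)^2}. \tag{3}$$

*Proof.* Fix $\eta>0$. Let $X_1,\dots,X_N,\Theta$ be independent random vectors. Each $X_j$ has density proportional to $e^{-\|x\|}$, and $\Theta$ has density proportional to $e^{-\eta\|\theta\|}$. Put
$$Y_j=\Theta+X_j,\qquad R=\max_{j\le N}\|X_j\|.$$

As the enclosure need not be measurable, we round the points. Choose a Borel map $\rho:E\to E$ with countable range and $\|\rho(y)-y\|\le\eta$. Let $(c_k,r_k)$ be the ball assigned to $\{\rho(Y_1),\dots,\rho(Y_k)\}$. It is a symmetric Borel function of $Y_1,\dots,Y_k$, and
$$r_k\le\lambda(R+\eta),\qquad\|c_k-\Theta\|\le(\lambda+1)(R+\eta). \tag{4}$$

By scaling, $\mathbb E\,e^{s\|X_1\|}=(1-s)^{-d}$ for $0<s<1$. Jensen's inequality gives
$$\mathbb ER\le\frac{\ln N-d\ln(1-s)}s\le\frac{\ln N}s+\frac d{1-s}.$$
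Optimizing in $s$,
$$\mathbb ER\le\big(\sqrt d+\sqrt{\ln N}\big)^2. \tag{5}$$

Let $\xi(x)$ be the derivative of the norm at $x$, set to $0$ on the null set where it does not exist. It has dual norm at most $1$. It is odd in $x$, so $\mathbb E\,\xi(X_j)=0$.

The joint density of $(\Theta,Y_1,\dots,Y_k)$ is
$$q(\theta,y)\ \propto\ \exp\Big(-\eta\|\theta\|-\sum_{j\le k}\|y_j-\theta\|\Big).$$
For fixed $y$, the vector field $\theta\mapsto q(\theta,y)\,(c_k(y)-\theta)$ is locally Lipschitz. It decays exponentially, together with its derivatives, so its divergence has integral zero. Almost everywhere, this divergence equals
$$q(\theta,y)\Big(\Big\langle\sum_{j\le k}\xi(y_j-\theta)-\eta\,\xi(\theta),\ c_k(y)-\theta\Big\rangle-d\Big).$$
Integrate also over $y$, which (4) and (5) permit. With $B=(\lambda+1)(\mathbb ER+\eta)$, we obtain
$$d-\eta B\ \le\ \sum_{j\le k}\mathbb E\langle\xi(X_j),c_k-\Theta\rangle\ =\ k\,\mathbb E\langle\xi(X_k),c_k-\Theta\rangle,$$
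where the equality holds by symmetry.

For $k\ge2$, the vector $c_{k-1}-\Theta$ is independent of $X_k$. Its pairing with $\xi(X_k)$ therefore has mean zero. Subtracting it and using monotonicity,
$$\frac{d-\eta B}k\ \le\ \mathbb E\langle\xi(X_k),c_k-c_{k-1}\rangle\ \le\ \mathbb E(r_k-r_{k-1}).$$
Summing over $k=2,\dots,N$ gives
$$(d-\eta B)(H_N-1)\le\mathbb E\,r_N\le\lambda(\mathbb ER+\eta).$$
The law of $R$ does not depend on $\eta$. Let $\eta\to0$ and apply (5). $\Box$

### 3.3 The exact price

**Theorem 9.** *For forms with $n$ noise symbols, and any norm in (1), the price of the class of all merge trees is $n+1$. For the $\ell_1$ norm, it is attained by the join $\nabla$.*

*Proof.* The right-hand side of (3) tends to $d$ as $N\to\infty$. By Lemma 7, every strategy has loss at least $d$. For $\ell_1$, Lemma 4 concludes.

For another norm, take an Auerbach basis: a basis $(e_i)$ of unit vectors whose coordinate functionals $e_i^*$ have norm $1$. Let $m_i$ and $r_i$ be the center and radius of the hull of the intervals
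$$[e_i^*(\alpha^x)-\beta^x,\ e_i^*(\alpha^x)+\beta^x],\qquad x\in K(T).$$
Put $J(T)=(\sum_im_ie_i,\sum_ir_i)$. On a leaf $x$ this is $(\alpha^x,d\beta^x)\ge x$. When $K(T)$ grows, each $m_i$ moves by at most the increase of $r_i$. So $J$ is a strategy. Each $r_i$ is at most $\beta^*(K(T))$, so its loss is at most $d$. $\Box$

## 4. Trees of limited size

The trees of Lemma 7 are very large. We return to the $\ell_1$ norm and examine what is possible on smaller ones.

### 4.1 Few distinct operands

**Theorem 10.** *For $N\ge2$, the price of trees of forms with at most $N$ distinct labels lies between*
$$\tfrac18\min(n+1,\ln N)\qquad\text{and}\qquad\min(n+1,\,2H_N-1).$$

*Proof.* The lower bound follows from Lemma 7 and (3), since $H_N-1\ge\frac12\ln N$ and the denominator in (3) is at most $4\max(d,\ln N)$.

The upper bound $n+1$ is Lemma 4. For the other one, assign to a tree with a label set $K$ of size $k$ the form
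$$\Big(\frac1k\sum_{x\in K}\alpha^x,\ \ (2H_k-1)\,\beta^*(K)\Big). \tag{6}$$
On a leaf, this is its label. If $K$ is obtained by adding one label to a set of $k-1$, the center moves by at most $2\beta^*(K)/k$, and the perturbation grows by at least that much. So (6) is increasing in $K$ and defines a strategy. $\Box$

### 4.2 Small depth

We use the classical fact that solvable groups are amenable [13]. On the bounded real functions on such a group $G$, there is a positive linear functional $\mathfrak m$ with $\mathfrak m(1)=1$ and
$$\mathfrak m_g\,f(gh)=\mathfrak m_g\,f(g)\qquad\text{for all }h\in G.$$
We apply it to vector-valued functions coordinatewise. This way of symmetrizing a choice of centers appears in [2, 16].

Two more ingredients of the next proof are borrowed. The Hadamard vectors come from [2, Lemma 5.4]. The nonlinear smoothing of the cut representation of $\ell_1$ comes from recent work on metric cotype and metric Markov cotype [4, 15].

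**Theorem 11.** *For every $n$, there is a strategy on forms whose loss on trees of depth at most $D$ is at most $3\sqrt D+2$, for all $D$. If $n+1\ge2D\ge2$, every strategy has loss at least $\sqrt D$ on these trees.*

*Proof. Upper bound.* For a probability measure $\mu$ on a finite set $K$ of forms, let
$$F_\mu(i,s)=\mu\{x:\alpha_i^x>s\}.$$
Integrals and $L^2$ norms are over $\{0,\dots,n\}\times\mathbb R$. Put
$$V(\mu)=\int F_\mu(1-F_\mu)=\tfrac12\,\mathbb E\|\alpha^x-\alpha^{x'}\|\le\beta^*(K),$$
where $x,x'$ are independent with law $\mu$.

Choose a maximizer $\mu_K$ of $V$. For any probability measure $\nu$ on $K$,
$$V((1-\kappa)\mu_K+\kappa\nu)=V(\mu_K)+b\kappa-\kappa^2\|F_\nu-F_{\mu_K}\|_2^2$$
for some $b$, and maximality forces $b\le0$. At $\kappa=1$ this gives
$$\|F_\nu-F_{\mu_K}\|_2^2\le V(\mu_K)-V(\nu). \tag{7}$$

With $\varphi(a)=3a^2-2a^3$, define a center by
$$c_i(K)=\int_{\mathbb R}\big(\varphi(F_{\mu_K}(i,s))-\mathbf 1_{s<0}\big)\,ds.$$
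Then $c(\{x\})=\alpha^x$. Let $J(x)=x$ on leaves. On other trees, let $J(T)$ be the least form of center $c(K(T))$ that dominates the values of both children. Its perturbation is the maximum, over the leaves $x$, of $\beta^x$ plus the distance travelled by the center from that leaf to the root.

Write $\beta^*=\beta^*(K(T))$, and let $F,F'$ correspond to consecutive nodes on such a path. We have the identity
$$\varphi(a)-\varphi(a')=(a-a')\big(3a(1-a)+3a'(1-a')+(a-a')^2\big).$$
Also $\|F(1-F)\|_2^2\le\frac14\int F(1-F)\le\beta^*/4$, and likewise for $F'$. By the Cauchy–Schwarz inequality and $|F-F'|\le1$, the center moves by at most
$$3\sqrt{\beta^*}\,\|F-F'\|_2+\|F-F'\|_2^2.$$
By (7), the squares $\|F-F'\|_2^2$ sum to at most $\beta^*$ along the path. There are at most $D$ of them, so the total distance is at most $(3\sqrt D+1)\beta^*$. Finally $\beta^x\le\beta^*$.

*Lower bound.* Let $J$ have loss $\lambda<\infty$ at depth at most $D$. For such a tree $T$ with unperturbed labels, let $T+z$ be its translate by $z\in\mathbb R^d$, and put
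$$c(T)=\mathfrak m_z\big(\alpha^{J(T+z)}-z\big),\qquad r(T)=\mathfrak m_z\,\beta^{J(T+z)}.$$
These functions of $z$ are bounded, since $J(T+z)$ dominates the labels of $T+z$ and has perturbation at most $\lambda\beta^*(K(T))$. Averaging preserves the order (1) and this bound. Moreover $c(T+z)=c(T)+z$ and $r(T+z)=r(T)$.

Take a power of two $m$ with $D\le m<2D$. Let $v_1,\dots,v_D\in\mathbb R^m\subseteq\mathbb R^d$ be distinct rows of a Hadamard matrix, divided by $m$. Then $\|v_k\|_1=1$, and orthogonality gives
$$\Big\|\sum_k\pm v_k\Big\|_1\le\sqrt m\,\Big\|\sum_k\pm v_k\Big\|_2=\sqrt D.$$
Let $T_0$ be the leaf $0$, and $T_k=\langle T_{k-1}+v_k,\ T_{k-1}-v_k\rangle$. The averaged centers of the two children are at distance $2$, so $r(T_k)\ge r(T_{k-1})+1$. Hence $D\le r(T_D)\le\lambda\sqrt D$. $\Box$

### 4.3 Associative joins

Example 5 shows that $\nabla$ reaches its worst case with only $n+1$ operands. Every associative, idempotent join computable in polynomial time has a similar weakness.

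**Proposition 12.** *Let $n\ge1$, and let $\sqcup$ be an associative and idempotent join on forms, computed with at most $\tau$ arithmetic operations and comparisons on real numbers. Then its loss is at least $n+1$ already on the class of balanced trees with $O(n(n+\tau))$ leaves. The implied constant is absolute.*

*Proof.* We have
$$y\sqcup x=(y\sqcup x)\sqcup(y\sqcup x)=y\sqcup(x\sqcup y)\sqcup x\ge x\sqcup y.$$
By antisymmetry, $\sqcup$ is commutative. Its value on a tree therefore depends only on the label set $K$, and we write it $\bigsqcup K$.

Choose a minimal nonempty $K'\subseteq K$ with $\bigsqcup K'=\bigsqcup K$. Since $\beta^*(K')\le\beta^*(K)$, the loss on $K'$ is at least the loss on $K$. By Theorem 9, it suffices to bound $|K'|$.

Let $S_z=\{x:z\sqcup x=z\}$, and fix $x_0\in K'$. For $I\subseteq K'\setminus\{x_0\}$ and $z=\bigsqcup(I\cup\{x_0\})$, minimality gives
$$S_z\cap(K'\setminus\{x_0\})=I.$$
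So the family $(S_z)$ shatters $K'\setminus\{x_0\}$.

Goldberg and Jerrum [9] proved that a family with $k$ real parameters, whose membership test takes at most $\tau'$ operations among $+,-,\times,/$ and comparisons, has VC dimension $O(k\tau')$. Here $k=n+2$ and $\tau'=\tau+O(n)$. $\Box$

On these same trees, the strategy of Theorem 11 has loss $O(\sqrt{\log(n+\tau)})$.

## 5. Relational joins

With one variable and no noise symbol, forms are intervals, and nothing is lost. With two variables and no noise symbol, affine sets are center-symmetric polygons. One might expect a small constant loss there too. The following program shows the obstruction.

### 5.1 A loop with no symmetric inductive invariant

**Example 13.** Consider the loop below, in which one branch is chosen nondeterministically at each iteration.

```
x = 0; y = 0;
while (true) choose {
  (x,y) = (1-x, y/2);       [1]
  (x,y) = (x/2, y + x/2);   [2]
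  (x,y) = (x/2, y - x/2);   [3] }
```

Each branch maps the trapezoid $0\le x\le1,\ |y|\le2-x$ into itself. Suppose the same holds for a nonempty compact convex set $Z$, symmetric about $(c_x,c_y)$.

Branch [1] maps the range of $x$ on $Z$ into itself by a reflection. Hence $c_x=\frac12$.

Iterating branch [2] from $(x,y)\in Z$ converges to $(0,y+x)$. So the range of $y+x$ on $Z$ is exactly $\{y:(0,y)\in Z\}$. By branch [3], this is also the range of $y-x$. Comparing midpoints gives $c_y+c_x=c_y-c_x$. Hence $c_x=0$, a contradiction.

An arbitrary join need not commute with these assignments, so the example is not yet a lower bound. We will restore commutation by averaging, and replace the limit by a finite tree.

### 5.2 The lower bound in the plane

For a linear form $t$ and a compact set $Z$, write $\omega_t(Z)=\frac12(\max_Zt-\min_Zt)$.

**Proposition 14.** *Suppose that each tree $T$ of depth at most $D$, with labels in $\mathbb Z^2$, is assigned a center-symmetric compact convex set $Z(T)\subseteq\mathbb R^2$ such that:*

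- *$K(T)\subseteq Z(T)$, and $Z(T')\subseteq Z(T)$ for every subtree $T'$ of $T$;*
- *$\omega_t(Z(T))\le\lambda\,\omega_t(K(T))$ for all $t$, where $\lambda\ge0$ is fixed.*

*Then $\lambda\ge(D-7)/66$.*

*Proof.* We may assume $D\ge8$. Put $L=\lfloor D/4\rfloor$.

*Averaging.* Let $G$ be the group of maps
$$(x,y)\mapsto(\pm x+a,\ y+sx+b),\qquad a,b,s\in\mathbb Z.$$
Its translations form an abelian normal subgroup with infinite dihedral quotient, so $G$ is solvable. It acts on trees through their labels.

For each $g\in G$, the assignment $T\mapsto g^{-1}Z(gT)$ satisfies the hypotheses with the same $\lambda$. For fixed $T$, these sets contain $K(T)$ and have uniformly bounded widths. We may therefore define
$$c(T)=\mathfrak m_g\operatorname{center}\big(g^{-1}Z(gT)\big),\qquad r_t(T)=\mathfrak m_g\,\omega_t\big(g^{-1}Z(gT)\big).$$

Let $I_t(T)$ be the interval of center $t(c(T))$ and radius $r_t(T)$. By central symmetry, its endpoints are the means of the endpoints of $t(g^{-1}Z(gT))$. Consequently, for every subtree $T'$ of $T$,
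$$t(K(T))\subseteq I_t(T),\qquad I_t(T')\subseteq I_t(T),\qquad r_t(T)\le\lambda\,\omega_t(K(T)). \tag{8}$$

For $h\in G$ with linear part $h_0$, we have $g^{-1}Z(ghT)=h\big((gh)^{-1}Z(ghT)\big)$. Invariance of the mean gives
$$c(hT)=h(c(T)),\qquad r_t(hT)=r_{t\circ h_0}(T). \tag{9}$$

*The trees.* For $0\le i,j\le L$, put $w_i=2^i$ and $h_j=2^{L+j}$. Define
$$S_s(x,y)=(x,y+sx),\qquad M_i(x,y)=(w_i-x,y).$$
If $i=0$ or $j=0$, let $T_{i,j}$ be the leaf $(0,0)$. Otherwise $s=h_j/w_i$ is an even integer, and we set
$$T_{i,j}=\big\langle\,\langle T_{i-1,j},\ S_sT_{i-1,j}\rangle,\ \langle S_{-s/2}T_{i-1,j},\ M_iT_{i,j-1}\rangle\,\big\rangle.$$
Its depth is at most $2(i+j)\le D$.

By induction, its labels lie in the trapezoid
$$0\le x\le w_i,\qquad|y|\le h_j(2-x/w_i).$$
Indeed, the labels of $T_{i-1,j}$ satisfy $|y|\le h_j(2-2x/w_i)$, and the shears change $y$ by at most $h_jx/w_i$. The labels of $M_iT_{i,j-1}$ satisfy $0\le x\le w_i$ and $|y|\le h_j$.

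Regarding $x$ and $y$ as linear forms, put
$$a_{i,j}=\frac{x(c(T_{i,j}))}{w_i},\qquad u_{i,j}=\frac{r_x(T_{i,j})}{w_i},\qquad v_{i,j}=\frac{r_y(T_{i,j})}{h_j}.$$
By (8), we have $0\le u_{i,j}\le\lambda/2$, $\ 0\le v_{i,j}\le2\lambda$ and $a_{i,0}=0$.

*Reflections push $a_{i,j}$ towards $\frac12$.* Let $i,j\ge1$. By (9), the interval $I_x(M_iT_{i,j-1})$ has center $w_i(1-a_{i,j-1})$ and radius $w_iu_{i,j-1}$. It is contained in $I_x(T_{i,j})$, so
$$|a_{i,j}+a_{i,j-1}-1|\le u_{i,j}-u_{i,j-1}. \tag{10}$$

*Shears push $a_{i,j}$ towards $0$.* Consider four intervals with $I_0\subseteq I_1\subseteq I_3$ and $I_0\subseteq I_2\subseteq I_3$, of centers $m_k$ and radii $r_k$. Then
$$|m_1-m_2|\le2r_3-r_1-r_2,\qquad|m_1-m_2|\le r_1+r_2-2r_0.$$
Averaging the two bounds gives $|m_1-m_2|\le r_3-r_0$.

Let $1\le i\le L-1$, $j\ge1$ and $s=h_j/w_{i+1}$. Both $T_{i,j}$ and $S_sT_{i,j}$ are subtrees of $T_{i+1,j}$. The slope used to define $T_{i,j}$ is $2s$, so $T_{i,j}$ has subtrees $T_{i-1,j}$ and $S_{-s}T_{i-1,j}$. It follows that $T_{i-1,j}$ is a subtree of both $T_{i,j}$ and $S_sT_{i,j}$.

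Apply the four-interval inequality to the intervals $I_y$ of these trees. By (9), the two middle centers differ by $sw_ia_{i,j}=h_ja_{i,j}/2$. Therefore
$$|a_{i,j}|\le2(v_{i+1,j}-v_{i-1,j}).$$
Summing over $i$,
$$\sum_{i=1}^{L-1}|a_{i,j}|\le2(v_{L,j}+v_{L-1,j})\le8\lambda. \tag{11}$$
This also holds for $j=0$.

*Conclusion.* By (10),
$$1\le|a_{i,j}|+|a_{i,j-1}|+u_{i,j}-u_{i,j-1}.$$
Sum over $1\le i\le L-1$ and $1\le j\le L$. The terms in $u$ telescope in $j$, and (11) bounds the others:
$$L(L-1)\le16\lambda L+\tfrac12\lambda(L-1)\le\tfrac{33}2\lambda L.$$
Since $L\ge(D-3)/4$, we get $\lambda\ge2(L-1)/33\ge(D-7)/66$. $\Box$

The proposition covers zonotopes with any number of generators, as well as ellipses and parallelograms.

### 5.3 The price for perturbed affine sets

**Theorem 15.** *Consider perturbed affine sets with $p\ge2$ variables and any $n\ge0$.*

1. *Every strategy has loss at least $(D-7)/66$ on the trees of depth at most $D$ whose labels are integer constants. In particular, no join has bounded loss.*
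2. *For $p=2$, the price of trees of depth at most $D$ lies between $(D-7)/66$ and $2D+1$.*
3. *For $p=2$, the price of trees with at most $N$ distinct labels lies between $(\log_2N-8)/66$ and $2H_N-1$.*

*Proof.* Regard a point of $\mathbb Z^2$ as an unperturbed constant state, with all variables after the second equal to $0$. For a set $K$ of such labels and $t\in\mathbb R^2\subseteq\mathbb R^p$, we have $\beta^*(K[t])=\omega_t(K)$.

Given $J(T)=(C,P)$, let $Z(T)$ be the planar zonotope centered at the constant terms of the first two variables, with $\omega_t(Z(T))=\|Pt\|_1$. The constant coefficient of $(C-C')t$ is bounded in absolute value by $\|(C-C')t\|_1$. So the preorder on affine sets implies inclusion of these zonotopes. Proposition 14 gives statement 1.

The lower bounds in statements 2 and 3 follow, the latter with $D=\lfloor\log_2N\rfloor$. The upper bound in statement 2 is Example 3.

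For the upper bound in statement 3, assign to a set $K$ of $k$ labels the mean of their central matrices, with perturbation
$$t\mapsto(2H_k-1)\,\beta^*(K[t]).$$
The function $\beta^*(K[t])$ is the minimum over $w$ of a polyhedral seminorm in $(w,t)$. It is therefore a polyhedral seminorm in $t$, and we obtain a two-variable affine set. The argument given for (6) applies for each $t$. $\Box$

## 6. Conclusion, Related and Future Work

The operator $\nabla$ gives up minimality for associativity, yet no join has a better guarantee over all merge trees. For relational perturbations, no uniform guarantee is possible at all.

The closest earlier study of repeated merging is that of Agarwal, Guibas, Nguyen, Russel and Zhang [1]. They showed that merging Euclidean balls by smallest enclosing balls, along a balanced tree with $N$ leaves, loses a factor of order $\sqrt{\log N}$ in the worst case. That result concerns one rule, whereas our lower bounds concern all of them. Theorem 11 obtains the same order in $\ell_1$, and Proposition 14 shows that controlling every width costs order $\log N$.

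Monotone enclosures are related to memoryless chasing of nested convex bodies. Bubeck, Klartag, Lee, Li and Sellke [2] proved that the Steiner point travels at most $d$ along nested bodies in the Euclidean unit ball, and that it can travel $\Omega(d)$. They also proved that it is the optimal Euclidean selector when movement is compared with Hausdorff distance.

Proposition 8 gives a lower bound in every norm, under the weaker comparison with the radius. Suppose a selector $f$ travels at most $\lambda R$ along all nested polytopes in any ball of radius $R$. Take $c(K)=f(\operatorname{conv}K)$, and let $r(K)$ be the largest movement along a chain of subsets ending at $K$. This is a monotone enclosure for every $N$, so $\lambda\ge d$. Christianson's linear lower bound in every norm [5] concerns the different, non-nested problem.

Makarychev, Manoj and Ovsiankin [14] proved a logarithmic lower bound, in the aspect ratio, for monotone streaming ellipsoidal rounding. Their algorithms must also maintain a concentric inner ellipsoid. We require only outer bounds, for which a stream of operands costs at most a factor $2$ (Example 3).

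Several questions remain. We do not know whether an ordinary binary join attains $n+1$ in every norm, nor the price at depth $D$ when $n$ is small compared with $D$. For three or more variables we have only lower bounds. Finally, constrained affine sets [7] need not be center-symmetric, so Proposition 14 does not apply to them. Does a fixed number of constraints suffice for a relational join with bounded loss?

## References

[1] P. Agarwal, L. Guibas, A. Nguyen, D. Russel, L. Zhang. Collision detection for deforming necklaces. *Computational Geometry* 28:137–163, 2004.

[2] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke. Chasing nested convex bodies nearly optimally. *SODA*, 2020. arXiv:1811.00999.

[3] T. T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. Preprint, 2023.

[4] Q. Cheng, Y. Wang, B. Xiang. Sharp metric cotype inequalities for $L_1$ via nonlinear cut smoothing. arXiv:2609.08749, 2026.

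[5] N. Christianson. A linear lower bound for convex body chasing in every norm. arXiv:2610.32670, 2026.

[6] K. Ghorbal, E. Goubault, S. Putot. The zonotope abstract domain Taylor1+. *CAV*, 2009.

[7] K. Ghorbal, E. Goubault, S. Putot. A logical product approach to zonotope intersection. *CAV*, 2010.

[8] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1:59–79, 1995.

[9] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18:131–148, 1995.

[10] E. Goubault, T. Le Gall, S. Putot. An accurate join for zonotopes, preserving affine input/output relations. *ENTCS* 287, 2012.

[11] E. Goubault, S. Putot. Perturbed affine arithmetic for invariant computation in numerical program analysis. arXiv:0807.2961, 2008.

[12] E. Goubault, S. Putot. A zonotopic framework for functional abstractions. arXiv:0910.1763, 2009.

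[13] F. Greenleaf. *Invariant Means on Topological Groups and Their Applications*. Van Nostrand, 1969.

[14] Y. Makarychev, N. S. Manoj, M. Ovsiankin. Near-optimal streaming ellipsoidal rounding for general convex polytopes. arXiv:2311.09460, 2023.

[15] OpenAI. Metric Markov cotype two of $\ell_1$. Preprint, github.com/openai/math, 2026.

[16] K. Przesławski, D. Yost. Continuity properties of selectors and Michael's theorem. *Michigan Mathematical Journal* 36, 1989.
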